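\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[]{A short proof of duality in the problem of optimal fair exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We give a short proof of the Kolesnikov--Popova duality theorem for the optimal exchange problem with Radon measures on completely regular spaces and a positive integrable cost function. One application of the Hahn--Banach theorem, followed by gluing, yields at once an optimal exchange, the duality and the formula for the optimal value. Integrability of the cost is implicit in the original proof, and we show that duality can fail without it.

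\vskip .2in

\section{Introduction}

The Kantorovich problem asks for a measure on a product space that has prescribed projections and minimizes the integral of a given function (see \cite{BK}, \cite{V}). Among its modifications are problems with density constraints \cite{KMS1} and with additional linear constraints \cite{Z}. The problem of optimal exchange, introduced by Kolesnikov and Popova \cite{KP}, has features of both.

Let $X=Y$ be a space of participants, $S$ a space of goods and $c\colon S\to(0,+\infty)$ a Borel function giving the cost of a unit of each good. Supply and demand are described by finite nonnegative Borel measures $\pi^+$ and $\pi^-$ on $X\times S=Y\times S$. An exchange is a nonnegative Borel measure $\gamma$ on $X\times Y\times S$, which records how much of the good $s$ passes from $x$ to $y$. The problem is
\begin{equation}\label{primal}
\int c(s)\,d\gamma\to\max,
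\end{equation}
\begin{equation}\label{constr}
Pr_{X\times S}(\gamma)\le\pi^+,\quad Pr_{Y\times S}(\gamma)\le\pi^-,\quad Pr_X(c\gamma)=Pr_Y(c\gamma).
\end{equation}
Here $Pr$ stands for the projection of a measure, and $c\gamma$ is the measure with density $c$ with respect to $\gamma$. The last condition says that each participant gives and receives goods of equal total cost.

For Radon measures on completely regular spaces, three results on this problem are obtained in \cite{KP} by three separate arguments. The existence of a solution (Theorem 2.1) comes from weak compactness. The duality theorem (Theorem 2.3) is proved first for compact spaces, by the Fenchel--Rockafellar and Riesz theorems and a computation of two convex conjugates, and then in general by the Stone--\v Cech compactification. The formula for the optimal value (Theorem 3.6) uses the Hahn--Banach and Riesz theorems, a criterion for the existence of a dominated measure with given projections, gluing, and compactification again.

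We obtain all three results from one argument. The point is to apply the Hahn--Banach theorem to pairs of bounded Borel functions on $X\times S$. On indicator functions the resulting functional gives two additive set functions dominated by $c\pi^+$ and $c\pi^-$, and domination alone makes them Radon measures. This step needs no representation theorem, convex conjugates or compactification. It remains only to glue the two measures.

The passage to a pair of measures on $X\times S$, the use of gluing and the expression for the optimal value are due to \cite[Section 3]{KP}. There the Hahn--Banach theorem is applied on $C_b(X)\times C_b(S)$ and produces only the common projections of the pair; here it produces the pair itself. Sublinear functionals are a classical tool in marginal problems (see Strassen \cite{S} and Edwards's proof of the Kantorovich duality \cite{E}). Integrals of the positive part of $u(x)+v(s)$ occur in Kellerer's criterion \cite{K} and in Levin's duality for density constraints (see \cite{KMS1}, \cite{KMS2}). The pair can also be viewed as a circulation between $X$ and $S$, and circulations on standard Borel spaces were studied with the Hahn--Banach theorem by Lov\'asz \cite{L}. We use none of the duality or feasibility theorems of these papers.

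Let us fix the terminology. Completely regular spaces are assumed to be Hausdorff. By $\mathcal M_+(Z)$ we denote the set of Radon measures on $Z$, that is, finite nonnegative Borel measures which are inner regular with respect to compact sets. A finite measure having a density with respect to a Radon measure is Radon. We write $[t]_+=\max(t,0)$, and $1_A$ is the indicator of a set $A$.

Two standard facts will be needed. The first is the Hahn--Banach theorem: if $p$ is a finite sublinear functional on a real vector space and $e$ is a vector, then there is a linear functional $L\le p$ with $L(e)=p(e)$.

The second is the gluing lemma (see \cite{BK}): if $X,Y,S$ are completely regular and measures $\sigma^+\in\mathcal M_+(X\times S)$, $\sigma^-\in\mathcal M_+(Y\times S)$ have the same projection $\nu$ on $S$, then they are the projections of a single measure $\eta\in\mathcal M_+(X\times Y\times S)$. When conditional measures exist, as on Polish spaces, one simply takes $\eta=\sigma^+_s(dx)\,\sigma^-_s(dy)\,\nu(ds)$.

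Section 2 contains the whole proof. There $c$ is integrable with respect to $\pi^+$ and $\pi^-$. This hypothesis is not stated in \cite{KP}, but it is used in the reduction to $c=1$, where $c\pi^+$ and $c\pi^-$ are treated as finite measures. In Section 3 we show that integrability with respect to one of the two measures suffices, and that the duality theorem is false if the hypothesis is dropped altogether. For completeness, Section 4 recalls a proof of the gluing lemma.

\section{Duality and the optimal value in the exchange problem}

The dual problem of \cite{KP} is
\begin{equation}\label{dual}
\int f\,d\pi^++\int g\,d\pi^-\to\inf
\end{equation}
over Borel functions $f\colon X\times S\to[0,+\infty)$, $g\colon Y\times S\to[0,+\infty)$ and $h\colon X\to\mathbb R$ such that
\begin{equation}\label{dualconstr}
f(x,s)+g(y,s)+c(s)\bigl(h(x)-h(y)\bigr)\ge c(s)\quad\text{for all }x,y,s.
\end{equation}
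We begin with the easy inequality. Since $h$ need not be integrable, we use the usual truncation.

\begin{proposition}\label{weak}
If $\gamma$ satisfies (\ref{constr}), $\int c\,d\gamma<\infty$, and $f,g,h$ are as above, then
$$
\int c\,d\gamma\le\int f\,d\pi^++\int g\,d\pi^-.
$$
\end{proposition}

\begin{proof}
Let $F$ be the left-hand side of (\ref{dualconstr}), and let $F_n$ be the same expression with $h$ replaced by $h_n=\max(-n,\min(h,n))$. The number $h_n(x)-h_n(y)$ lies between $0$ and $h(x)-h(y)$. Hence $F_n$ lies between $f+g$ and $F$, and so $F_n\ge0$. The terms with $h_n$ cancel on integration by the last condition in (\ref{constr}). Since $F_n\to F\ge c$, Fatou's lemma gives
\[
\int c\,d\gamma\le\liminf_{n\to\infty}\int F_n\,d\gamma=\int(f+g)\,d\gamma\le\int f\,d\pi^++\int g\,d\pi^-.\qedhere
\]
\end{proof}

Let $W$ be the vector space of functions $w(x,s)=u(x)+v(s)$, where $u$ and $v$ are bounded Borel functions on $X$ and $S$.

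\begin{theorem}\label{main}
Suppose that $X=Y$ and $S$ are completely regular, $\pi^\pm\in\mathcal M_+(X\times S)$, and the positive Borel function $c$ is integrable with respect to $\pi^+$ and $\pi^-$. Then the maximum in (\ref{primal})--(\ref{constr}) is attained at a Radon measure and coincides with the infimum in (\ref{dual})--(\ref{dualconstr}). Their common value is
\begin{equation}\label{value}
V=\inf_{w\in W}\Bigl\{\int[w]_+\,c\,d\pi^++\int[1-w]_+\,c\,d\pi^-\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
For $w=u+v\in W$ the functions $f=c[w]_+$, $g=c[1-w]_+$, $h=-u$ satisfy (\ref{dualconstr}), because $f(x,s)+g(y,s)\ge c(s)(1+u(x)-u(y))$. Thus the dual infimum is at most $V$. By Proposition \ref{weak}, all assertions will follow once we find a Radon measure $\gamma$ satisfying (\ref{constr}) with $\int c\,d\gamma=V$.

For pairs of bounded Borel functions on $X\times S$ put
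$$
p(\varphi,\psi)=\inf_{w\in W}\Bigl\{\int[\varphi+w]_+\,c\,d\pi^++\int[\psi-w]_+\,c\,d\pi^-\Bigr\}.
$$
This functional is finite and nonnegative. It is sublinear, since $[\,\cdot\,]_+$ is sublinear and $W$ is a vector space. Choose a linear functional $L\le p$ with $L(0,1)=p(0,1)=V$, and for Borel sets $A\subset X\times S$ define
$$
\sigma^+(A)=L(1_A,0),\qquad\sigma^-(A)=L(0,1_A).
$$
Taking $w=0$ in the definition of $p$, we get
$$
0=-p(-1_A,0)\le\sigma^+(A)\le p(1_A,0)\le(c\pi^+)(A),
$$
and likewise $0\le\sigma^-(A)\le(c\pi^-)(A)$. The additive set functions $\sigma^\pm$ therefore inherit countable additivity and inner regularity from $c\pi^\pm$, so they are Radon measures.

For every $w\in W$ we have $p(w,-w)=p(-w,w)=0$, whence $L(w,-w)=0$. With $w=1_B(x)$ and $w=1_C(s)$ this says that $\sigma^+$ and $\sigma^-$ have the same projections on $X$ and on $S$.

Glue $\sigma^+$ and $\sigma^-$ along $S$ into a measure $\eta\in\mathcal M_+(X\times Y\times S)$ and set $\gamma=c^{-1}\eta$. The projections of $\gamma$ on $X\times S$ and $Y\times S$ are $c^{-1}\sigma^\pm\le\pi^\pm$. In particular, $\gamma$ is finite and hence Radon. Finally,
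\[
Pr_X(c\gamma)=Pr_X(\sigma^+)=Pr_Y(\sigma^-)=Pr_Y(c\gamma),\qquad\int c\,d\gamma=L(0,1)=V.\qedhere
\]
\end{proof}

For $c=1$ the next statement is the formula of \cite[Theorem 3.6]{KP}.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, the infimum (\ref{value}) does not change if $u$ and $v$ are required to be bounded and continuous.
\end{corollary}

\begin{proof}
The expression in braces is a continuous function of $w\in L^1(\rho)$, where $\rho=c\pi^++c\pi^-$. The measures $Pr_X(\rho)$ and $Pr_S(\rho)$ are Radon measures on completely regular spaces, so bounded continuous functions are dense in their $L^1$-spaces.
\end{proof}

\section{The integrability condition}

\begin{proposition}
Theorem \ref{main} remains true if $c$ is integrable with respect to at least one of the measures $\pi^+$ and $\pi^-$.
\end{proposition}

\begin{proof}
Let $\int c\,d\pi^-<\infty$; the other case is symmetric. Then $\int c\,d\gamma<\infty$ for every $\gamma$ satisfying (\ref{constr}), so Proposition \ref{weak} applies. The functional $p$ is finite, as the constant $w=-\sup|\varphi|$ shows. The only other point to check is that $\sigma^+$ is a Radon measure.

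Let $E_n=X\times\{c>n\}$. The restriction of $\sigma^+$ to the complement of $E_n$ is dominated by $n\pi^+$, so it is a Radon measure. Since $1_{E_n}\in W$, we have $\sigma^+(E_n)=\sigma^-(E_n)\to0$. Thus $\sigma^+$ is a limit in variation of Radon measures, and hence is one itself.
\end{proof}

If both integrals are infinite, duality can fail even for countable discrete spaces and a finite primal value.

\begin{example}
{\rm
Let $X=Y=\{0,1,2,\dots\}$, and let $S$ consist of the pairs $(n,n+1)$ and $(n,0)$ with $n\ge1$. The good $s=(i,j)$ has cost $c(s)=2^i$, is offered only by $i$ and is wanted only by $j$:
$$
\pi^+=\sum_{s=(i,j)\in S}2^{-i}\delta_{(i,s)},\qquad\pi^-=\sum_{s=(i,j)\in S}2^{-i}\delta_{(j,s)}.
$$
These are Radon measures of mass $2$. In any exchange satisfying (\ref{constr}), participant $1$ receives nothing and therefore sends nothing. By induction the same holds for every $n\ge1$, while participant $0$ has nothing to offer. So the primal maximum is $0$.

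On the other hand, (\ref{dualconstr}) bounds the functional (\ref{dual}) from below by
$$
\sum_{n\ge1}\Bigl([1-h(n)+h(n+1)]_++[1-h(n)+h(0)]_+\Bigr).
$$
If this series converged, we would have both $h(n+1)\le h(n)-1/2$ and $h(n)\ge h(0)$ for all large $n$, which is impossible. So the dual infimum is $+\infty$.
}
\end{example}

\section{Gluing of Radon measures}

We recall a standard argument for the gluing lemma stated in the introduction. It is independent of the preceding sections. It uses two facts from \cite[Sections 7.6 and 8.6]{B}: the product of two Radon measures extends to a Radon measure, and a bounded uniformly tight family of Radon measures on a completely regular space is relatively compact in the weak topology (Prokhorov's theorem).

For a finite Borel partition $\mathcal P$ of $S$ let
$$
\eta_{\mathcal P}=\sum_{C\in\mathcal P,\ \nu(C)>0}\frac{1}{\nu(C)}\;\sigma^+|_{X\times C}\otimes\sigma^-(\,\cdot\times C),
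$$
regarded as a Radon measure on $X\times Y\times S$. Its projection on $X\times S$ is $\sigma^+$. Its projection on $Y\times S$ agrees with $\sigma^-$ on all sets $B\times C$ with $B$ Borel and $C\in\mathcal P$. In particular, its projections on $X\times S$ and on $Y$ do not depend on $\mathcal P$. So the net $(\eta_{\mathcal P})$, ordered by refinement, is uniformly tight and has a weak cluster point $\eta\in\mathcal M_+(X\times Y\times S)$. Clearly $Pr_{X\times S}(\eta)=\sigma^+$.

Let $a\in C_b(Y)$. If $b$ is a Borel function on $S$ with finitely many values, then $\int ab\,d\eta_{\mathcal P}=\int ab\,d\sigma^-$ for all sufficiently fine $\mathcal P$. By uniform approximation, $\int ab\,d\eta_{\mathcal P}\to\int ab\,d\sigma^-$ for every $b\in C_b(S)$, and hence $\int ab\,d\eta=\int ab\,d\sigma^-$. By the Stone--Weierstrass theorem the integrals of such products determine a Radon measure on $Y\times S$. Therefore $Pr_{Y\times S}(\eta)=\sigma^-$.

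\end{document}
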